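# A Sharp Threshold at One Half for Eliciting a Fairness Metric from Boundedly Many Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ilvento (2019) approximates the metric required for Individual Fairness by asking a human arbiter many easy questions, which compare distances, and a few hard ones, which request their values. With an exact arbiter, the number of hard questions grows logarithmically in the population size $N$. We ask how much of the metric can be obtained if this number may not grow at all. The answer is one half. For every metric, a number of real-valued queries independent of $N$ yields a metric that overestimates no distance beyond an arbitrarily small additive error and retains half of almost every distance. Retaining any larger fraction, even on one percent of the pairs, requires $\Theta(\log N)$ real-valued queries. If the arbiter can only compare distances that share an individual, one quarter is still attainable with boundedly many queries, more than one third is not, and more than one half requires $\Omega(\sqrt N)$.

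## 1 Introduction

A randomized classifier is *Individually Fair* [4] for a task-specific metric $\mathcal D$ if the outcome distributions of any two individuals $x,y$ are within total variation distance $\mathcal D(x,y)$. Ilvento [9] proposed eliciting $\mathcal D$ from a human arbiter, and observed that it is safe to replace $\mathcal D$ by an underestimate, called a *submetric*. Her constructions sort distances using comparisons and then attach values to the sorted list by binary search. At constant precision this takes $O(\log N)$ real-valued queries.

Real-valued queries are the scarce resource in this model, since the arbiter must keep each new number consistent with all earlier ones. We therefore ask:

> *If the number of real-valued queries may not depend on the size of the population, what fraction of the metric can a fair classifier still use?*

This introduction sets out the model, the results and the main ideas. Section 2 covers related work, Sections 3–6 contain the proofs, and Section 7 discusses limitations.

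### 1.1 Model

We use the exact arbiter model of [9]. There is a universe $U$ of $N\ge2$ individuals, a known distribution $\mathcal U$ on $U$, and an unknown metric $\mathcal D:U\times U\to[0,1]$. Throughout, a metric may assign distance zero to distinct individuals. The arbiter answers three kinds of queries.

- A *real-valued query* returns $\mathcal D(x,y)$.
- A *triplet query* reports whether $\mathcal D(x,y)<\mathcal D(x,z)$.
- A *quad query* reports whether $\mathcal D(x,y)<\mathcal D(x',y')$.

Triplet and quad queries are called *relative*. Our algorithms make $O(N^2\log N)$ relative queries, and our lower bounds allow any number of them. We assume nothing about the dimension, density or form of $\mathcal D$.

### 1.2 Contributions

**Half of the metric from boundedly many values.** We give a deterministic algorithm that retains half of almost every distance. Its number of real-valued queries is independent of $N$, yet its bound on overestimates holds for every pair.

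**Optimality of one half.** Every larger fraction requires $\Omega(\log N)$ real-valued queries. Thus the logarithm in [9] can be removed exactly when one is content with half of the metric.

**The role of quad queries.** In [9], quad queries improve the dependence on the number of representative individuals. We show that they are essential. Without them the threshold falls to between $1/4$ and $1/3$, and the cost of exceeding $1/2$ rises exponentially.

### 1.3 Preliminary terminology and definitions

Let $E$ be the set of unordered pairs of distinct individuals. We identify functions on $E$ with symmetric functions on $U\times U$ that vanish on the diagonal. Inequalities between functions are pointwise.

**Definition 1** ([9]). A function $\mathcal D':E\to[0,1]$ is an *$\alpha$-submetric* if $\mathcal D'\le\mathcal D+\alpha$. It is *$(\beta,c)$-nontrivial* if
$$\Pr_{x,y\sim\mathcal U}\big[\mathcal D'(x,y)\ge c\,\mathcal D(x,y)\big]\ge\beta .$$

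Nontriviality alone does not make a submetric useful. Suppose individuals are spaced $\alpha$ apart on the unit interval. Then $\max\{0,\mathcal D-\alpha\}$ is close to $\mathcal D$ on every pair, but only constant classifiers are fair for it. What is missing is the triangle inequality.

**Definition 2.** The *closure* $\overline w$ of $w:E\to[0,\infty)$ is the shortest-path metric of the complete graph with edge lengths $w$. Equivalently, it is the largest metric that is at most $w$. A submetric is *proper* if it is itself a metric.

Proposition 1 shows that the closure is exactly the part of a submetric available to a classifier.

**Proposition 1.** *A classifier is fair for $\mathcal D'$ if and only if it is fair for $\overline{\mathcal D'}$. The largest distance that such a classifier can put between the outcomes of $x$ and $y$ is $\overline{\mathcal D'}(x,y)$.*

*Proof.* The distances between outcome distributions form a metric on $U$, which gives the first claim. For the second, accept each $z$ with probability $\overline{\mathcal D'}(x,z)$. ∎

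We therefore require proper submetrics. The representative submetrics of [9], and their pointwise maxima, are proper. An algorithm *achieves $(\alpha,\beta,c)$* if, for every $\mathcal D$, it outputs a proper $(\beta,c)$-nontrivial $\alpha$-submetric with probability at least $2/3$. Our upper bounds hold for every $\mathcal U$, and our lower bounds hold for uniform $\mathcal U$.

### 1.4 The threshold

Our main result is the following.

**Theorem 2.** *Fix $\beta\in(0,1)$ and $c\in(0,1]$.*

1. *If $c\le1/2$, then for every $\alpha>0$, one can achieve $(\alpha,\beta,c)$ with a number of real-valued queries independent of $N$.*
2. *If $c>1/2$, then for every fixed $0<\alpha<(2c-1)/4$, the number of real-valued queries needed to achieve $(\alpha,\beta,c)$ is $\Theta(\log N)$.*

The first part rests on a quantitative statement. Strictly below the threshold, the dependence on both error parameters is polylogarithmic.

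**Theorem 3.** *Let $\alpha,\eta,\varepsilon\in(0,1/2)$. A deterministic algorithm outputs a $(1-\varepsilon,\frac12-\eta)$-nontrivial metric $\mathcal D'\le\max\{\mathcal D,\alpha\}$ from $O(N^2\log N)$ quad queries and*
$$O\Big(\frac1{\eta^2}\log^3\frac1\alpha+\frac1\eta\log\frac1\alpha\log\frac1\varepsilon\Big)$$
*real-valued queries.*

Once the pairs are sorted, querying a few quantiles determines almost all distances approximately. The difficulty lies in the remaining pairs. They must be given their lowest possible values, and even a vanishing fraction of such pairs can create short paths between everyone. Determining them all is a binary search, which costs $\log N$.

Our algorithm examines each unresolved stretch of the sorted list and asks whether that stretch alone could take its lowest value without violating the triangle inequality. If not, a query either shortens the stretch or reveals a new rounded value. The central step, Lemma 12, shows that once this test has been iterated to a bounded depth, making *all* the stretches low at once loses essentially only a factor of two.

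The lower bound hides a binary search among a few individuals who can serve as intermediate points on paths.

**Theorem 4.** *Achieving $(\alpha,\beta,c)$ requires at least $\log_3(\beta^2N/30)$ real-valued queries if either (a) $c>\frac12+2\alpha$, or (b) $c>\frac13+3\alpha$ and no quad queries are made.*

### 1.5 Restricting the query model

Triplet queries do not sort the pairs, so the argument above is unavailable without quad queries. They do reveal which of two adjacent sides of a triangle is longer. This is exactly the information needed to apply a metrization theorem of Frink [5], and the resulting submetric has no additive overestimate at all.

**Theorem 5.** *Let $\alpha,\varepsilon,\delta\in(0,1/2)$. A randomized algorithm makes $O(N^2\log N)$ triplet queries and $O\big(\frac1{\alpha^2\varepsilon}\log\frac1\varepsilon\log\frac1\delta\big)$ real-valued queries, and always outputs a metric $\mathcal D'\le\mathcal D$. With probability at least $1-\delta$,*
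$$\Pr_{x,y\sim\mathcal U}\Big[\mathcal D'(x,y)\ge\frac{\mathcal D(x,y)-\alpha}{4}\Big]\ge1-\varepsilon .$$

In that event, $\min\{1,\mathcal D'+\alpha/4\}$ on $E$ is a proper $(1-\varepsilon,\frac14)$-nontrivial $\alpha$-submetric.

**Theorem 6.** *If $c>\frac12+2\alpha$ and $N$ is sufficiently large in terms of $\beta$, then achieving $(\alpha,\beta,c)$ without quad queries requires $\Omega(\beta^{3/2}\sqrt N)$ real-valued queries.*

For fixed $\beta\in(0,1)$ and sufficiently small fixed $\alpha>0$, the real-valued query complexities are as follows.

| Relative queries | $c\le\frac14$ | $\frac14<c\le\frac13$ | $\frac13<c\le\frac12$ | $c>\frac12$ |
|---|---|---|---|---|
| Triplet and quad | $O(1)$ | $O(1)$ | $O(1)$ | $\Theta(\log N)$ |
| Triplet only | $O(1)$ | open | $\Omega(\log N)$ | $\Omega(\sqrt N)$ |

## 2 Related Work

The closest work is [9], from which we take the model, Definition 1, and the strategy of sorting pairs and labeling them by binary search. At constant precision, its exact-arbiter construction for a set $R$ of representatives uses $O(\log(|R|N))$ real-valued queries. Its nontriviality guarantees depend on density and diffusion assumptions. It uses fewer relative queries than ours and also treats generalization to unseen individuals. It gives no lower bound on the number of real-valued queries.

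Other approaches restrict the metric or relax the fairness requirement. Gillen et al. [7] and, recently, Olson et al. [14] assume a Mahalanobis distance. Rothblum and Yona [16] allow fairness to fail on a small fraction of pairs. In our results, the exceptional pairs may be underestimated but keep their fairness guarantee.

Comparisons have been combined with a few exact distances in clustering. Burkhardt et al. [3] assume that every point ranks all the others, which is our triplet model. Galhotra et al. [6] and Raychaudhury et al. [15] use noisy quad queries. These works approximate the optimum of a particular objective, whereas we need a metric that respects an upper bound on every pair. Without any values, Le Gouic [13] shows that the order of all distances determines a geodesic metric up to scale, and Kumar and Dasgupta [12] learn smooth distance functions from triplet queries.

Guarantees for all but an $\varepsilon$ fraction of distances are familiar from beacon-based embeddings [11, 1], which measure distances from every point to the beacons. Propagating bounds through the triangle inequality to avoid distance computations appears in [10], and the tradeoff between ordinal information and value queries is studied in social choice [2]. We are not aware of an earlier result locating the threshold in Theorem 2.

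## 3 Additional definitions and terminology

Using $O(N^2\log N)$ quad queries, fix a total order $\preceq$ on $E$ along which $\mathcal D$ is nondecreasing. A *rounding* is a function $d=\phi\circ\mathcal D$ on $E$, where $\phi$ is known, is nondecreasing, and takes at most $m$ values. To *label* a pair is to determine its value under $d$.

Lemma 7 is a form of the labeling procedure of [9].

**Lemma 7.** *A list of $n$ pairs sorted by distance can be labeled with $O(m\log(2+n/m))$ real-valued queries.*

*Proof.* Cut the list into at most $m$ blocks of length at most $\lceil n/m\rceil$, and query both ends of each block. The value of $d$ changes fewer than $m$ times. Locate each change by binary search within its block. ∎

Let $Q\subseteq E$ be a set of labeled pairs containing the first and last pairs of $E$, and let $V=d(Q)$ be the set of values seen. Define
$$\ell_0(e)=\max\{d(q):q\in Q,\ q\preceq e\},\qquad u(e)=\min\{d(q):q\in Q,\ q\succeq e\}.$$
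Both functions take values in $V$, and $\ell_0\le d\le u$. Moreover,
$$\text{no element of }V\text{ lies strictly between }\ell_0(e)\text{ and }u(e).\tag{1}$$

A pair $e$ is *open* if $\ell_0(e)<u(e)$. A *gap* is the set of pairs strictly between two consecutive members of $Q$ with different labels. There are fewer than $m$ gaps, and they partition the open pairs. Both $\ell_0$ and $u$ are constant on each gap.

**Lemma 8.** *Let $\varepsilon\in(0,1/2)$. With $O(m\log(1/\varepsilon))$ real-valued queries one can label a set $Q_0$ such that, for every $Q\supseteq Q_0$, a pair drawn from $\mathcal U\times\mathcal U$ is open with probability at most $\varepsilon$.*

*Proof.* Give $\{x,y\}$ weight $2\,\mathcal U(x)\,\mathcal U(y)$. Let $Q_0$ contain the first and last pairs and, for each positive multiple of $\varepsilon/m$, the first pair (if any) at which the cumulative weight reaches that multiple. Then $|Q_0|\le m/\varepsilon+2$, so Lemma 7 gives the query bound. Every gap lies between consecutive members of $Q_0$, and so has weight at most $\varepsilon/m$. ∎

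These lemmas give two baselines. The second shows that the threshold is due entirely to the triangle inequality.

**Proposition 9.** *Let $\alpha,\varepsilon\in(0,1/2)$.*

1. *A proper $(1,1)$-nontrivial $\alpha$-submetric can be found with $O(\alpha^{-1}\log N)$ real-valued queries.*
2. *A $(1-\varepsilon,1)$-nontrivial $\alpha$-submetric, not necessarily proper, can be found with $O(\alpha^{-1}\log(1/\varepsilon))$ real-valued queries.*

*Proof.* Let $k=\lceil1/\alpha\rceil$ and $d=\lceil k\mathcal D\rceil/k$. This is a metric, because the ceiling function is monotone and subadditive. For the first part, label all of $E$ and output $d$. For the second, label $Q_0$ and output $\ell_0$. ∎

## 4 From orderings to proper submetrics

In this section we prove Theorem 3. Put
$$\theta=1+\eta/2,\qquad J=\lceil1/\alpha\rceil,\qquad \mathcal D^+=\max\{\mathcal D,\alpha\}\ \text{ on }E.$$
The function $\mathcal D^+$ is a metric. Let $d(e)$ be the largest number of the form $\alpha\theta^i$, for an integer $i\ge0$, that is at most $\mathcal D^+(e)$. This rounding has $m=O(\eta^{-1}\log(1/\alpha))$ possible values, and
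$$\alpha\le d\le\mathcal D^+\le\theta d.\tag{2}$$

### 4.1 Raising the lower bounds

Fix a labeled set $Q$. For an open pair $e$, define
$$u^e(f)=\begin{cases}\min\{u(f),\ell_0(e)\}&\text{if }f\preceq e,\\ u(f)&\text{otherwise,}\end{cases}\qquad\qquad \Delta_e=\overline{u^e}.$$
Thus $u^e$ is the upper bound on $d$ that would follow if $e$ took its lowest possible value.

For $j=1,\dots,J$, say that $e$ is *raised at level $j$* if it is open and
$$\theta\Delta_e(f)<\ell_{j-1}(f)\quad\text{for some }f\in E.$$
Set $\ell_j(e)=u(e)$ if $e$ is raised at level $j$, and $\ell_j(e)=\ell_0(e)$ otherwise.

Computing these functions requires no queries. They take values in $V$, and induction on $j$ gives
$$\ell_0\le\ell_1\le\dots\le\ell_J\le u.$$
Each $\ell_j$ is a prediction, made on the assumption that the arbiter has no new value to report. Algorithm 1 tests that assumption.

> **Algorithm 1**
>
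> 1. Sort $E$. Label the set $Q_0$ of Lemma 8, and set $Q\leftarrow Q_0$.
> 2. Compute $V$, $u$ and $\ell_0,\dots,\ell_J$ from $Q$.
> 3. For each gap and each $j\in\{1,\dots,J\}$, select the first pair of the gap that is raised at level $j$, if there is one. Label the set $S$ of selected pairs using Lemma 7.
> 4. If $d(S)\subseteq V$, return $\mathcal D'=\overline{\ell_J}$. Otherwise set $Q\leftarrow Q\cup S$ and go to step 2.

Each return to step 2 enlarges $V$, so there are at most $m$ rounds. For the rest of the section, all notation refers to the last round.

Lemma 10 says that the predictions of this round are valid for every pair.

**Lemma 10.** *For $0\le j\le J$, we have $\ell_j\le d$.*

*Proof.* This holds for $j=0$. Assume it for $j-1$, and let $e$ be the first pair in some gap that is raised at level $j$. Since $e\in S$, we have $d(e)\in V$. By (1), $d(e)$ equals $\ell_0(e)$ or $u(e)$.

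Suppose $d(e)=\ell_0(e)$. Then $d\le u^e$. By (2), the metric $\mathcal D^+/\theta$ is at most $u^e$, and hence at most $\Delta_e$. This gives $\ell_{j-1}\le d\le\mathcal D^+\le\theta\Delta_e$, which is impossible because $e$ is raised.

So $d(e)=u(e)$. Since $d$ is nondecreasing, $d=u$ on the rest of the gap as well. This covers all pairs of the gap that are raised at level $j$. ∎

Lemma 11 says that for each single value $v$, there is a metric consistent with the previous level that is low on all the pairs with lower bound at most $v$.

**Lemma 11.** *For every $1\le j\le J$ and $v\in V$ there is a metric $\Delta_{j,v}$ such that*
$$\ell_{j-1}\le\theta\Delta_{j,v},\qquad \Delta_{j,v}\le u,\qquad \Delta_{j,v}(f)\le v\ \text{ whenever }\ \ell_j(f)\le v.$$

*Proof.* Let $e$ be the last pair with $\ell_j(e)\le v$. It exists because the first pair of $E$ belongs to $Q$ and has label $\min V$. It suffices to verify the third property for all $f\preceq e$.

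If $\ell_j(e)=u(e)$, take $\Delta_{j,v}=\mathcal D^+/\theta$. The first two properties follow from Lemma 10 and (2). For $f\preceq e$, we have $\Delta_{j,v}(f)\le d(f)\le u(e)\le v$.

Otherwise $e$ is open and not raised at level $j$, and we take $\Delta_{j,v}=\Delta_e$. The first property is the statement that $e$ is not raised. The other two follow from $\Delta_e\le u^e$ and $\ell_0(e)\le v$. ∎

### 4.2 Distance preservation along paths

We now bound the loss incurred by taking the closure. All paths are simple paths in the complete graph on $U$. For a path $P$ and a function $w$ on $E$, write $w[P]$ for the value of $w$ on the *pair of endpoints* of $P$. Write
$$W_j(P)=\sum_{e\in P}\ell_j(e)$$
for the length of $P$ at level $j$.

Lemma 12 says that no path is much shorter than half of the lower bound on its endpoints, provided we allow one level per edge.

**Lemma 12.** *Let $\kappa=2\theta^3$. If $P$ has $h$ edges and $1\le h\le j\le J$, then*
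$$\ell_{j-h}[P]\le\kappa\,W_j(P).$$

*Proof.* We use induction on $h$, for all $j$ simultaneously. The case $h=1$ follows from $\ell_{j-1}\le\ell_j$. Let $h\ge2$.

**Shortcuts.** Suppose a subpath $P'$ with at least two edges satisfies $\ell_{j-1}[P']\le W_j(P')$. Replace it by a single edge. The new path $P''$ has $h''\le h-1$ edges, and $W_{j-1}(P'')\le W_j(P)$. By induction,
$$\ell_{j-h}[P]\le\ell_{j-1-h''}[P'']\le\kappa W_{j-1}(P'')\le\kappa W_j(P).$$
We may therefore assume that
$$\ell_{j-1}[P']>W_j(P')\quad\text{for every subpath $P'$ with at least two edges.}\tag{3}$$

**Choosing a scale.** Call an edge $e$ of $P$ *wide* if $u(e)>2\theta\ell_j(e)$. If no edge is wide, then Lemma 10 and (2) give
$$\ell_{j-h}[P]\le\mathcal D^+[P]\le\theta\sum_{e\in P}u(e)\le2\theta^2W_j(P),$$
and we are done. Otherwise choose a wide edge $e^*$ for which $v=\ell_j(e^*)$ is largest. By (1),
$$V\cap(v,\,2\theta v]=\emptyset.\tag{4}$$

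Call an edge of $P$ *light* if $\ell_j(e)\le v$, and *heavy* otherwise. By (4) and the choice of $e^*$, every heavy edge satisfies
$$\ell_j(e)>2v\qquad\text{and}\qquad u(e)\le2\theta\ell_j(e).\tag{5}$$

**Runs of light edges.** Let $x,y,z$ be distinct and $t\ge1$, and suppose $\ell_t(x,y)\le v$ and $\ell_t(y,z)\le v$. Then
$$\ell_{t-1}(x,z)\le\theta\Delta_{t,v}(x,z)\le2\theta v,$$
so $\ell_{t-1}(x,z)\le v$ by (4). Applying this repeatedly, any subpath $\sigma$ consisting of $r$ light edges satisfies
$$\ell_{j-r+1}[\sigma]\le v.\tag{6}$$

A *run* is a maximal subpath of light edges. The edge $e^*$ is a run by itself. Indeed, together with a light neighbor it would form a subpath $P'$ with $\ell_{j-1}[P']\le v\le W_j(P')$, contradicting (3). Since $h\ge2$, the path has a heavy edge, so every run has $r\le h-1$ edges.

Set $i=j-h+1$, so that $1\le i\le j-r$ for every run. By (6) and the induction hypothesis, every run $\sigma$ satisfies
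$$\ell_i[\sigma]\le\min\{v,\ \kappa W_j(\sigma)\}.\tag{7}$$
Let $\Delta=\Delta_{i,v}$. Then $\Delta\le u$, and $\Delta[\sigma]\le v$ for every run $\sigma$.

**Partitioning the path.** Attach each run other than $e^*$ to the adjacent heavy edge on the side facing $e^*$. Distinct runs receive distinct edges. This partitions $P$ into subpaths of three kinds: the edge $e^*$, single heavy edges, and runs with a heavy edge attached. We claim that each such piece $B$ satisfies
$$\theta\Delta[B]\le\kappa W_j(B).\tag{8}$$

For $e^*$ this follows from $\Delta(e^*)\le v$. For a single heavy edge it follows from (5). Now let $B$ consist of a run $\sigma$ and a heavy edge $e$, and put $w=\ell_j(e)>2v$. By (7) there are two cases.

*Case 1: $\ell_i[\sigma]=v$.* Then $v\le\kappa W_j(\sigma)$ by (7). Using (5),
$$\theta\Delta[B]\le\theta v+2\theta^2w\le v+(\theta-1+2\theta^2)\,w\le\kappa W_j(\sigma)+\kappa w.$$
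The last step uses $2\theta^3-2\theta^2\ge\theta-1$.

*Case 2: $\ell_i[\sigma]<v$.* Since $v\in V$ and $\ell_0[\sigma]<v$, property (1) gives $u[\sigma]\le v$. By (3), $\ell_{j-1}[B]$ is an element of $V$ greater than $w\ge\ell_0(e)$. By (1) again, it is at least $u(e)$. The metric $\Delta_{j,w}$ now gives a sharper bound on $u(e)$:
$$u(e)\le\ell_{j-1}[B]\le\theta\big(\Delta_{j,w}[\sigma]+\Delta_{j,w}(e)\big)\le\theta\big(u[\sigma]+w\big)\le\theta(v+w).$$
Consequently,
$$\theta\Delta[B]\le\theta v+\theta u(e)\le\theta^2(2v+w)\le2\theta^2w\le\kappa W_j(B).$$

This proves (8). Summing over the pieces and using the triangle inequality for $\Delta$, we obtain
$$\ell_{j-h}[P]=\ell_{i-1}[P]\le\theta\Delta[P]\le\kappa W_j(P).\qquad∎$$

### 4.3 Combining the guarantees

*Proof of Theorem 3.*

**Query complexity.** Only the initial sort uses quad queries. Step 1 makes $O(m\log(1/\varepsilon))$ real-valued queries. In each of at most $m$ rounds we have $|S|\le mJ$, so step 3 makes $O(m\log(1/\alpha))$ queries by Lemma 7. Substituting $m=O(\eta^{-1}\log(1/\alpha))$ gives the stated bound.

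**Overestimate error.** The output is a metric, and $\overline{\ell_J}\le\ell_J\le d\le\max\{\mathcal D,\alpha\}$ by Lemma 10.

**Nontriviality.** A path $P$ with at most $J$ edges has $W_J(P)\ge\ell_0[P]/\kappa$ by Lemma 12. A longer path has $W_J(P)>J\alpha\ge1\ge\ell_0[P]$. Hence $\mathcal D'\ge\ell_0/\kappa$. On every pair that is not open, $\ell_0=d\ge\mathcal D/\theta$, and so
$$\mathcal D'\ge\frac{\mathcal D}{2\theta^4}\ge\Big(\frac12-\eta\Big)\mathcal D.$$
By Lemma 8, a random pair is open with probability at most $\varepsilon$. ∎

Apart from sorting and searching, Algorithm 1 only computes shortest paths. It uses a number of arithmetic operations polynomial in $N$, $1/\alpha$ and $1/\eta$.

## 5 Lower bounds on real-valued queries

We construct families of metrics that relative queries cannot distinguish. A finite family $\mathcal F$ of $[0,1]$-valued metrics *agrees on* $e,f\in E$ if $F(e)\le F(f)$ for all $F\in\mathcal F$, or $F(e)\ge F(f)$ for all $F\in\mathcal F$.

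Members of such a family may still differ in which distances are tied. Lemma 13 removes this source of information.

**Lemma 13.** *Let $\gamma\in(0,1)$. Let $H$ be the average of the members of $\mathcal F$ and the metric that equals $1$ on all of $E$. Put $\tilde F=(1-\gamma)F+\gamma H$. Then $\tilde F$ is a metric, it is positive on $E$, and $|\tilde F-F|\le\gamma$. If $\mathcal F$ agrees on $e,f$, then the sign of $\tilde F(e)-\tilde F(f)$ does not depend on $F\in\mathcal F$.*

*Proof.* Only the last claim needs an argument. Suppose $F(e)\le F(f)$ for all $F$. If equality always holds, then it holds for every $\tilde F$. Otherwise $H(e)<H(f)$, and the inequality is strict for every $\tilde F$. ∎

Note that for a given pair $e$, the value $\tilde F(e)$ is determined by $F(e)$. Also, a pair at distance $1$ in every $F$ is at distance $1$ in every $\tilde F$.

*Proof of Theorem 4.* We may assume $N>4/\beta$, since otherwise the bound is negative.

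**The universe.** Let $g=\lceil4/\beta\rceil$ and $n=\lfloor\beta N/(4g)\rfloor$. Split $U$ into $g$ groups whose sizes differ by at most one. In each group choose $n$ *markers* and give them ranks $1,\dots,n$. All other individuals have rank $0$.

A *main pair* consists of two individuals of rank $0$ in different groups. A uniformly random pair fails to be main with probability at most
$$\frac{2gn}N+\frac1g+\frac1N<\beta.$$

We define metrics $F_0,\dots,F_n$. In $F_i$, an individual is *low* if its rank is at most $i$, and *high* otherwise. Distances between distinct individuals are given by the following table.

| | Same group, both low | Same group, otherwise | Different groups, both low | Different groups, one high | Different groups, both high |
|---|---|---|---|---|---|
| Part (a) | $0$ | $1/2$ | $1$ | $1/2$ | $1/2$ |
| Part (b) | $0$ | $1/3$ | $1$ | $2/3$ | $1/3$ |

**Triangle inequality.** The low members of a group have identical distances to everyone else, so we may identify them. In (a), all remaining distances lie in $[1/2,1]$. In (b), a violation would need a point at distance $1/3$ from low points of two different groups. But a point at distance $1/3$ from a low point belongs to that point's group.

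**Relative queries.** In both families, every distance within a group is at most every distance between groups.

In (a), a distance within a group is a nondecreasing function of the larger of the two ranks, and a distance between groups is a nonincreasing function of it. So the family agrees on any two pairs.

In (b), fix $x$. The distance $F_i(x,y)$ is a nondecreasing function of the rank of $y$ for $y\neq x$ in the group of $x$, and a nonincreasing function of it for $y$ outside that group. So the family agrees on any two pairs that share an individual.

Apply Lemma 13, with $\gamma$ small enough that the hypothesis on $c$ still holds when $\alpha$ is replaced by $\alpha+\gamma$. Every permitted relative query then has the same answer on all the $\tilde F_i$.

**No output is correct twice.** Suppose $\mathcal D'$ is a proper $(\beta,c)$-nontrivial $\alpha$-submetric of both $\tilde F_i$ and $\tilde F_{i'}$, where $i<i'$. Then some main pair $x,y$ has $\mathcal D'(x,y)\ge c$. Let $p$ and $p'$ be the markers of rank $i'$ in the groups of $x$ and $y$, respectively.

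In (a), $F_{i'}(x,p)=0$ and $F_i(p,y)=1/2$. Hence
$$\mathcal D'(x,y)\le\mathcal D'(x,p)+\mathcal D'(p,y)\le\tfrac12+2(\alpha+\gamma)<c.$$
In (b), $F_{i'}(x,p)=F_{i'}(p',y)=0$ and $F_i(p,p')=1/3$. Hence $\mathcal D'(x,y)\le\frac13+3(\alpha+\gamma)<c$. Both are contradictions.

**Counting.** Fix the random choices of an algorithm that makes at most $q$ real-valued queries. As $i$ varies, each such query has at most three possible answers. So the algorithm has at most $3^q$ possible outputs, and is correct for at most $3^q$ values of $i$. Averaging over the random choices gives
$$3^q\ge\tfrac23(n+1)\ge\beta^2N/30,$$
where we used $g\le5/\beta$. ∎

In these instances most of the population lies in $O(1/\beta)$ tight, well separated clusters. Density and diffusion assumptions like those of [9] therefore do not remove the logarithm.

*Proof of Theorem 2.* For part 1 we may assume $\alpha<1/2$. Apply Theorem 3 with $\alpha/2$ in place of $\alpha$, with $\eta=\alpha/2$, and with $\varepsilon=\min\{1-\beta,1/4\}$. Output $\min\{1,\mathcal D'+\alpha/2\}$ on $E$. This is a metric bounded by $\mathcal D+\alpha$. It is at least $\mathcal D/2$ wherever $\mathcal D'\ge(\frac12-\frac\alpha2)\mathcal D$.

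Part 2 follows from Theorem 4(a) and Proposition 9. ∎

## 6 Restricted query model

In this section the arbiter answers only triplet and real-valued queries.

### 6.1 Proper submetrics from triplet queries

We use the following classical result. See [17, Theorem 1.2] for a short proof.

**Theorem 14** (Frink [5]). *If $\rho:E\to(0,\infty)$ satisfies $\rho(x,z)\le2\max\{\rho(x,y),\rho(y,z)\}$ for all $x,y,z$, then $\overline\rho\ge\rho/4$.*

Since $U$ is finite, the theorem also holds when $\rho$ takes the value zero: apply it to $\rho+\gamma$ and let $\gamma\to0$.

Set $k=\lceil1/\alpha\rceil$ and $M=\lceil12k/\varepsilon\rceil$, and use the rounding $d=\lfloor k\mathcal D\rfloor/k$.

> **Algorithm 2**
>
> 1. For each $x\in U$, sort $U$ by distance from $x$, recording ties.
> 2. Draw $\lceil\log_2(1/\delta)\rceil$ independent batches, each of $M$ independent representatives from $\mathcal U$. For each representative $r$, use Lemma 7 to find $d(r,r')$ for every $r'$ in its batch.
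> 3. Let $\mathcal C$ be the set of $[0,1]$-valued metrics $\Delta$ such that
>    - $\Delta(x,y)\le\Delta(x,z)$ whenever $\mathcal D(x,y)\le\mathcal D(x,z)$, and
>    - $\Delta(r,r')\ge d(r,r')$ whenever $r$ and $r'$ are in the same batch.
> 4. Compute $L(e)=\min_{\Delta\in\mathcal C}\Delta(e)$ for each pair $e$ by linear programming. Return $\mathcal D'=\overline L$.

The set $\mathcal C$ is a polytope containing $\mathcal D$. A pointwise minimum of metrics can in general have closure zero. Lemma 15 says that this cannot happen when the metrics agree on triplets.

**Lemma 15.** $\overline L\ge L/4$.

*Proof.* Take distinct $x,y,z$, and assume by symmetry that $\mathcal D(y,z)\le\mathcal D(y,x)$. Choose $\Delta\in\mathcal C$ attaining $L(x,y)$. Then
$$L(x,z)\le\Delta(x,y)+\Delta(y,z)\le2\Delta(x,y)=2L(x,y).$$
Thus Theorem 14 applies. ∎

It remains to show that $L$ is close to $\mathcal D$ on most pairs. A batch *covers* $x,y$ if $d(x,y)=0$, or if it contains $r,r'$ such that, possibly after exchanging $x$ and $y$,
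$$\mathcal D(x,y)\ge\mathcal D(x,r)\ge\mathcal D(r,r')\qquad\text{and}\qquad d(r,r')=d(x,y).$$
Both inequalities are triplet comparisons, so they hold throughout $\mathcal C$. Every covered pair therefore satisfies $L(x,y)\ge d(x,y)\ge\mathcal D(x,y)-\alpha$.

The next proof uses a standard fact, going back to Graham and Kleitman [8], that an edge-ordered graph of large average degree contains monotone paths. We prove the case we need.

**Lemma 16.** *A random batch fails to cover independent $x,y\sim\mathcal U$ with probability at most $6k/(M+1)$.*

*Proof.* Fix points $z_1,\dots,z_{M+2}$. Call a pair of indices $\{a,b\}$ *bad* if the other $M$ points do not cover $z_a,z_b$. For one of the $k$ positive values of $d$, let $G$ be the graph of bad pairs having that value. Order its edges by distance, breaking ties arbitrarily.

Form $G_1$ by deleting the first two edges of $G$ at every vertex. Form $G_2$ by deleting the first edge of $G_1$ at every vertex. Suppose an edge $ab$ remains. Then $G_1$ has an earlier edge $as$, with $s\ne b$. In turn, $G$ has two edges at $s$ that precede $as$. One of them is $ss'$ with $s'\notin\{a,b\}$. But then $z_s,z_{s'}$ cover $z_a,z_b$, a contradiction.

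Thus $G$ has at most $3(M+2)$ edges, and there are at most $3k(M+2)$ bad pairs in all. If the points are drawn independently from $\mathcal U$, then by symmetry $\{1,2\}$ is bad with probability at most $3k(M+2)/\binom{M+2}2=6k/(M+1)$. ∎

*Proof of Theorem 5.*

**Query complexity.** Step 1 makes $O(N^2\log N)$ triplet queries. Each of the $O(M\log(1/\delta))$ representatives requires $O(k\log(1/\varepsilon))$ real-valued queries.

**Overestimate error.** Since $\mathcal D\in\mathcal C$, we always have $\overline L\le L\le\mathcal D$.

**Nontriviality.** We have $6k/(M+1)\le\varepsilon/2$. By Lemma 16 and Markov's inequality, each batch covers pairs of total weight at least $1-\varepsilon$ with probability at least $1/2$. So some batch does this with probability at least $1-\delta$. On covered pairs, Lemma 15 gives $\overline L\ge(\mathcal D-\alpha)/4$. ∎

### 6.2 The cost of exceeding one half

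With triplet queries alone, the ambiguity exploited in Theorem 4(a) can be confined to a few groups, which the algorithm must then find.

*Proof of Theorem 6.*

**The universe.** Let $n=\lfloor\sqrt{\beta N/8}\rfloor$, and take $N$ large enough that $n\ge8/\beta$. Split $U$ into $n$ groups whose sizes differ by at most one. In each group $a$, choose distinct markers $p_{ab}$, one for each group $b\ne a$. The marker $p_{ab}$ and each non-marker of group $b$ are *partners*.

A main pair consists of non-markers in different groups. A uniformly random pair fails to be main with probability at most $2n^2/N+2/n\le\beta/2$.

**The metrics.** For each set $A$ of groups, define two metrics.

- $Z_A$ is $0$ within the groups in $A$, is $1/2$ within the other groups, and is $1$ between groups.
- $Y_A$ is $1/2$ within every group, is $1/2$ between $p_{ab}$ and its partners whenever $b\in A$, and is $1$ on all other pairs.

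Both satisfy the triangle inequality, and $Z_\emptyset=Y_\emptyset$.

For any $x$, the other individuals fall into three classes: the rest of its group, its partners, and everyone else. In each of our metrics, the distance from $x$ is constant on each class and nondecreasing in this order. So the family agrees on pairs that share an individual. Apply Lemma 13 with $\frac12+2(\alpha+\gamma)<c$. All triplet answers are then the same across the family.

**Incompatibility.** Suppose a metric $\mathcal D'$ has $\mathcal D'(x,y)\ge c$ on a main pair whose groups $a,b$ both lie in $A$. Since $Z_A(x,p_{ab})=0$ and $Y_A(p_{ab},y)=1/2$, the triangle inequality prevents $\mathcal D'$ from being an $\alpha$-submetric of both $\tilde Z_A$ and $\tilde Y_A$.

**Failure probability.** Draw $K=\lceil6/\beta\rceil$ independent uniform pairs from $U\times U$, and let $A$ be the set of groups they meet. Let the input be $\tilde Z_A$ or $\tilde Y_A$, each with probability $1/2$.

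Fix the random choices of an algorithm that makes at most $q$ real-valued queries, and let $\mathcal D'$ be its output on $\tilde Z_\emptyset$. The real-valued queries of that execution meet at most $2q$ groups, each of weight at most $2/n$. Except with probability $8Kq/n$, none of these groups lies in $A$. In that case the algorithm also outputs $\mathcal D'$ on both $\tilde Z_A$ and $\tilde Y_A$.

If $\mathcal D'$ is not a metric, or if the main pairs with $\mathcal D'\ge c$ have weight less than $\beta/2$, then $\mathcal D'$ is correct for neither input. Otherwise, except with probability $(1-\beta/2)^K\le e^{-3}$, one of the $K$ sampled pairs is such a pair. Then $\mathcal D'$ is correct for at most one of the two inputs.

The success probability is therefore at most $\frac12+e^{-3}+8Kq/n$. For this to reach $2/3$, we need $q\ge n/(80K)=\Omega(\beta^{3/2}\sqrt N)$. ∎

## 7 Discussion

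### 7.1 Summary of main results

With quad queries, a bounded number of real-valued answers makes half of almost every distance available to a fair classifier, and no larger fraction can be guaranteed. The obstruction is a small set of individuals whose uncertain distances create short paths between the others.

### 7.2 Relative queries and the arbiter model

Our results concern a fixed universe, and our algorithms use about $N^2$ relative queries. For deterministic algorithms on arbitrary metrics, with fixed $\beta$ and $c>\alpha$, quadratically many queries are unavoidable. If all distances equal $1$, a pair that appears in no query could instead have distance $0$, and so must be assigned at most $\alpha$.

Theorem 4 does not conflict with the constant query bound in the "too close to call" model of [9]. In that model a relative answer indicates whether two distances differ by a fixed amount, and so already carries numerical information.

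### 7.3 Open questions

We have not determined the threshold for triplet queries, which lies in $[1/4,1/3]$. A related question arises from the suggestion in [9] to reconcile several arbiters by taking the minimum of their distances. If the arbiters agree on all triplets, the proof of Lemma 15 shows that the closure of this minimum loses at most a factor of $4$. The metrics in Theorem 4(b) show that it can lose a factor arbitrarily close to $3$. We do not know the exact constant.

We also do not know whether the overestimate in Theorem 3 can be removed, so that $\mathcal D'\le\mathcal D$ on every pair and $\mathcal D'\ge\mathcal D/2-\alpha$ on most pairs. Theorem 5 achieves this with $1/4$ in place of $1/2$.
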